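\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Convexity is necessary for stable joint robust regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tuning-free robust regression fits the coefficients and a scale together by solving coupled estimating equations. Recent work chooses the two equations separately, so that they need not be the gradient of a loss. We determine which coupled systems define a stable estimator.

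For general estimating equations, we show that a root can be selected continuously in the distribution only if the root is always unique. We then classify the equivariant regression--scale systems with at least two coefficients and bounded influence of the response. Neither monotonicity nor a particular dependence on the covariates is assumed. Under a local independence condition, such a system is stable if and only if it is, up to a constant matrix, the gradient of a jointly convex loss of Huber's type. Every other system has arbitrarily distant roots under finite Gaussian mixtures, and no rule for choosing among its roots is uniformly consistent. As a consequence, stability limits the breakdown point to $1/(1+\sqrt d)$. A parallel theorem covers Catoni type scores of logarithmic growth, ridge penalties and any number of fitted tuning parameters.

The proofs combine convex separation, invariance of domain and the fundamental theorem of projective geometry.
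\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A robust regression estimator has to decide which residuals are large, and this decision needs a scale. Under heavy tails, the cutoff that gives sub-Gaussian deviations is proportional to the unknown standard deviation of the noise \cite{Ca12,SZF20}. A natural remedy is to fit a scale $v>0$ along with the coefficients $\theta\in\R^d$, by solving
\begin{equation}\label{eq:basic}
\frac1n\sum_{i=1}^n x_i\,\psi\Big(\frac{y_i-\ip{x_i}{\theta}}{v}\Big)=0,
\qquad
\frac1n\sum_{i=1}^n \chi\Big(\frac{y_i-\ip{x_i}{\theta}}{v}\Big)=0 .
\end{equation}
This paper asks how freely the two equations can be chosen if their solution is to be a usable estimator.

\subsection{Huber and Catoni type joint estimation}

Huber \cite{Hu64}, \cite[Section 7.7]{HR09} obtained systems of the form \eqref{eq:basic} by minimizing
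\begin{equation}\label{eq:huber}
\frac1n\sum_{i=1}^n v\,\rho\Big(\frac{y_i-\ip{x_i}{\theta}}{v}\Big)
\end{equation}
with a convex function $\rho$. The criterion is jointly convex in $(\theta,v)$. Its stationarity equations have $\psi=\rho'$ and $\chi(z)=z\rho'(z)-\rho(z)$, so that $d\chi=z\,d\psi$. Thus the score fixes the scale equation up to a constant. The scaled Lasso \cite{SZ12} and the tuning-free estimators of Sun \cite{Su21} and Wang et al.\ \cite{WZZZ21} are built on criteria of this kind. See \cite{CM20} for algorithms and \cite{Ru26} for recent explicit deviation bounds.

Li, Liu, Sun and Xu \cite{LLSX25} proposed to remove the link between the two equations. For a confidence parameter $\epsilon$ and noise with $2\beta$ moments, $\beta\in(1,2]$, they take
\begin{equation}\label{eq:llsx}
\begin{gathered}
\psi(z)=\psi_1(\alpha_1z),\qquad \chi(z)=\psi_2\big(\alpha_2(z^2-1)\big),\\
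\alpha_1=\sqrt{\frac{2\log(d/\epsilon)}{n}},\qquad
\alpha_2=\Big(\frac{\log(1/\epsilon)}{n}\Big)^{1/\beta}.
\end{gathered}
\end{equation}
Here $\psi_1,\psi_2$ are continuous, nondecreasing, and satisfy
\begin{equation}\label{eq:env}
-\log\big(1-u+|u|^{p_j}/p_j\big)\le\psi_j(u)\le\log\big(1+u+|u|^{p_j}/p_j\big),
\qquad p_1=2,\quad p_2=\beta .
\end{equation}
Each parameter then has a truncation level of its own. Using the Poincar\'e--Miranda theorem, they prove that some root is close to the true parameter with high probability. They present the freedom from a loss function as a main advantage, and they single out the joint analysis of coupled equations as the main remaining difficulty.

An existence theorem locates a root by reference to the unknown parameter. An estimator must select its root from the data. We are therefore led to ask which systems allow a selection that behaves continuously.

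\subsection{Multiple roots of estimating equations}

\textit{Sufficient conditions for uniqueness.}
For one location and one scale, there are many pairs $(\psi,\chi)$ with a unique root. The main requirement in Scholz's criterion is that $\chi'/\psi'$ be strictly monotone \cite[Section 6.4]{HR09}. Even the redescending Student likelihood equations have a unique root, which depends continuously on the distribution \cite{KT91,DSW09}. In regression, the usual routes to uniqueness are the convexity of \eqref{eq:huber} and symmetry of the errors \cite{MY81}. These are the results closest to ours. We know of no earlier converse.

\textit{Root selection and instability.}
Many rules for choosing among several roots are reviewed in \cite{SWY00}. Continuity in the underlying distribution is the basis of Hampel's qualitative robustness \cite{Ha71}. Ellis \cite{El98} studied the discontinuities of several regression methods as functions of a finite sample.

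\textit{Equations versus losses.}
For a continuous real-valued functional, solving an estimating equation and minimizing an expected loss are essentially equivalent \cite{SPWZ14}. For vector parameters, equations are in general more flexible than losses \cite{DFZ20}. This supports the expectation that \eqref{eq:huber} is only a convenient special case. We show that in robust regression it is the only stable case.

\subsection{Contributions and methods}

We call a system \emph{stable} if one of its population roots can be selected so as to vary continuously with the weights of any finite Gaussian mixture. This asks for less than continuity in total variation.

\smallskip
\noindent\textbf{(i) Root selection cannot repair non-uniqueness.}\enspace
Theorem \ref{thm:select} shows that a stable system has exactly one root under every Gaussian mixture. If a single mixture has two roots, then no choice of algorithm, starting value or tie-breaking rule gives a uniformly consistent root. The theorem applies to parameters of any nature.

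\smallskip
\noindent\textbf{(ii) A classification of stable robust regression equations.}\enspace
Theorem \ref{thm:main} is our main result. It treats $d+1$ equations whose terms are general functions of the covariate and the standardized residual, bounded in the residual. For $d\ge2$, stability, uniform consistency, uniqueness and a mere bound on the distance between roots are all equivalent to one structural property. The system must be the gradient of \eqref{eq:huber}, where $\rho$ may depend on the covariate. This yields an axiomatic characterization of Huber's estimators. It also shows that such equations cannot combine stability with a high breakdown point.

\smallskip
\noindent\textbf{(iii) The same restriction for Catoni type systems.}\enspace
Theorem \ref{thm:catoni} allows logarithmic growth, a ridge penalty and further fitted parameters. A stable system must still contain Huber's scale equation. With the tuning \eqref{eq:llsx} and $n$ large, no pair of functions satisfying \eqref{eq:env} meets this requirement (Proposition \ref{prop:example}).

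\smallskip
The main argument is geometric. If two parameter values are never roots together, convex separation gives a pointwise inequality between the corresponding estimating functions. Gross outliers look the same from both parameter values, and this forces the same multiplier on the two sides. It follows that the derivative of the estimating function in the residual maps hyperplanes into hyperplanes. For $d\ge2$ such a map is projective, and integration produces the convex loss. A projective line has no such rigidity, which explains why the location--scale problem is an exception.

Section \ref{sec:2} states the theorems. Section \ref{sec:3} applies them to standard procedures and discusses their scope. Appendix \ref{app:A} contains auxiliary lemmas, and Appendices \ref{app:B}--\ref{app:D} contain the proofs.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $P_n$ for the empirical law of $n$ independent observations from $P$. The sample space $\W$ is an open set of full Lebesgue measure in a finite-dimensional affine space. The class of finite mixtures of nondegenerate Gaussian laws on that space is $\G$. A \emph{simplex} is the set of all mixtures of a fixed finite list of Gaussian laws, parametrized by the weights.

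A family of vectors \emph{positively spans} $\R^m$ if no nonzero vector has a nonnegative inner product with all of them. For a finite family this is an open condition. It holds exactly when the vectors span $\R^m$ and satisfy a linear relation with strictly positive coefficients.

\section{Stability of joint robust estimation}\label{sec:2}

Sections \ref{ss:general}--\ref{ss:catoni} treat general equations, regression with bounded scores, and Catoni type regression, in that order.

\subsection{General estimating equations}\label{ss:general}

Let $\Xi\subset\R^m$ be open and connected, and let $f:\W\times\Xi\to\R^m$. A \emph{root of $P$} is a point $\xi\in\Xi$ with
\begin{equation}\label{eq:general}
F_P(\xi):=\int f(w,\xi)\,dP(w)=0 .
\end{equation}

\begin{assu}\label{A1}
The function $f$ is continuous, and it is bounded by a polynomial in $|w|$ when $\xi$ stays in a compact set. For every $\xi$, the vectors $f(w,\xi)$, $w\in\W$, positively span $\R^m$.
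\end{assu}

\begin{rem}
By Lemma \ref{lem:sep}, the last condition says that the $m$ equations are linearly independent at every $\xi$, and that every $\xi$ is a root of some $P\in\G$.
\end{rem}

The system is \emph{stable} if there is a map $T:\G\to\Xi$, continuous on every simplex, such that $T(P)$ is a root of $P$ for all $P$. It is \emph{uniformly estimable} if there are a map $T:\G\to\Xi$ and estimators $\hat\xi_n$ such that, for every simplex $\mathcal P$ and every $\eta>0$,
\begin{equation}\label{eq:unif}
\sup_{P\in\mathcal P}P^{\otimes n}\big(\hat\xi_n\text{ is not a root of }P_n,\ \text{or}\ |\hat\xi_n-T(P)|>\eta\big)\longrightarrow0 .
\end{equation}
The target $T$ is arbitrary, no rate is required, and the estimators may select their root in any way.

\begin{thm}\label{thm:select}
Let Assumption \ref{A1} hold. If \eqref{eq:general} is uniformly estimable, then it is stable. If it is stable, then every $P\in\G$ has exactly one root.
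\end{thm}

Appendix \ref{app:B} contains the proof.

\subsection{Joint robust regression with bounded scores}\label{ss:bounded}

Let the covariate space $\X$ be $\R^d\setminus\{0\}$, or $\{1\}\times\R^{d-1}$ for a model with an intercept. Put $\W=\X\times\R$ and $\Xi=\R^d\times(0,\infty)$. For a function $\Psi=(\psi,\chi):\X\times\R\to\R^d\times\R$, consider
\begin{equation}\label{eq:reg}
\E_P\,\Psi\Big(x,\frac{y-\ip{x}{\theta}}{v}\Big)=0 .
\end{equation}
This form loses no generality for estimators that are equivariant under $y\mapsto sy+\ip{x}{h}$, $s>0$. If such an estimator solves \eqref{eq:general}, then it solves \eqref{eq:reg} with $\Psi=f(\cdot,(0,1))$.

\begin{assu}\label{A2}
The function $\Psi$ has the following properties.
\begin{itemize}
\item[(a)] It is continuous, $\psi(x,z)$ is odd in $z$, and $\chi(x,z)$ is even in $z$.
\item[(b)] For some $C$, we have $|\Psi(x,z)|\le C(1+|x|)^C$. For every $x$, the limit $\Psi(x,\infty)$ exists and $\chi(x,0)<0<\chi(x,\infty)$.
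\item[(c)] On some nonempty open set $U\subset\X\times\R$, the derivative $\dot\Psi=\partial\Psi/\partial z$ exists and is continuous. No nontrivial linear combination of its components vanishes on a nonempty open subset of $U$.
\end{itemize}
\end{assu}

\begin{rem}
Part (a) expresses equivariance under a change of sign of the response, and part (b) expresses robustness to large responses. Part (c) holds if the components of $\dot\Psi$ are real analytic and linearly independent on one small ball. The score may redescend, may have corners outside $U$, and need not be parallel to $x$.
\end{rem}

\begin{thm}\label{thm:main}
Let $d\ge2$ and let Assumption \ref{A2} hold. The following are equivalent.
\begin{itemize}
\item[(i)] The system \eqref{eq:reg} is uniformly estimable.
\item[(ii)] It is stable.
\item[(iii)] Every $P\in\G$ has at most one root.
\item[(iv)] There is $K<\infty$ such that any two roots $(\theta,v)$ and $(\theta',v')$ of the same $P\in\G$ satisfy $|\theta'-\theta|+v'\le Kv$.
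\item[(v)] There are an invertible $d\times d$ matrix $A$ and a function $\rho(x,z)$, convex and continuously differentiable in $z$, such that
\begin{equation}\label{eq:form}
\psi(x,z)=Ax\,\rho'(x,z),\qquad \chi(x,z)=z\rho'(x,z)-\rho(x,z),
\end{equation}
where $\rho'=\partial\rho/\partial z$.
\end{itemize}
Under (v), the roots of $P$ are the minimizers of the jointly convex function
\begin{equation}\label{eq:loss}
L_P(\theta,v)=\E_P\Big[v\,\rho\Big(x,\frac{y-\ip{x}{\theta}}{v}\Big)\Big].
\end{equation}
\end{thm}

Continuity of a single selected root therefore determines the direction of the score, makes it monotone, and dictates the scale equation. By (iv), there is no intermediate case in which roots are multiple but always close together.

The first corollary extends the known low breakdown point of monotone generalized $M$-estimators \cite{MBY79} to all stable systems.

\begin{cor}\label{cor:break}
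In the setting of Theorem \ref{thm:main}, suppose that the system is stable. For every $P\in\G$ there is $x_0\in\X$ with the following property. If $\eta>1/(1+\sqrt d)$, then all roots of $(1-\eta)P+\eta\delta_{(x_0,y)}$ leave every compact subset of $\Xi$ as $y\to\infty$.
\end{cor}

The second corollary assumes no estimating equation. Say that a functional $T$ \emph{respects pooling} if, whenever $T(P)=T(Q)$, it takes the same value at every mixture of $P$ and $Q$. A functional defined as the unique minimizer of an expected loss has this property, whether or not the loss is convex.

\begin{cor}\label{cor:axiom}
Let $d\ge2$. Suppose that $T:\G\to\Xi$ is equivariant, is continuous on every simplex, and respects pooling. Suppose also that at some $P_0$ with $T(P_0)=(0,1)$ it has an influence function $\Psi$ satisfying Assumption \ref{A2}, in the sense that
\[
\frac{d}{ds}\Big|_{s=0+}T\big((1-s)P_0+sQ\big)=\E_Q\Psi(x,y),\qquad Q\in\G .
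\]
Then $T(P)$ minimizes \eqref{eq:loss} for every $P\in\G$, with one function $\rho$ that is convex in $z$.
\end{cor}

The theorem and both corollaries are proved in Appendix \ref{app:C}.

\subsection{Catoni type joint regression and ridge regression}\label{ss:catoni}

We now return to scores that depend only on the residual, and allow them to be unbounded. We also allow a ridge coefficient $\lambda\ge0$ and a further parameter $\gamma$ in a connected open set $\Gamma\subset\R^k$. It may contain fitted cutoffs, shape parameters or ratios of several scales; $k=0$ means that it is absent. For $d\ge1$ and $\W=\R^d\times\R$, consider
\begin{equation}\label{eq:ridge}
\E_P[x\,\psi(z,\gamma)]=\lambda\theta,\qquad \E_P\,\chi(z,\gamma)=0,\qquad z=\frac{y-\ip{x}{\theta}}{v},
\end{equation}
where $\psi$ is real-valued and $\chi$ takes values in $\R^{k+1}$.

\begin{assu}\label{A3}
The functions $\psi$ and $\chi$ are continuous and are $O(\log(2+|z|))$, locally uniformly in $\gamma$. For each $\gamma$, the function $\psi(\cdot,\gamma)$ is nondecreasing, $z\psi(z,\gamma)>0$ for $z\ne0$, and the values of $\chi(\cdot,\gamma)$ positively span $\R^{k+1}$. If $k=0$, then $\chi(0)<0<\liminf_{|z|\to\infty}\chi(z)$.
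\end{assu}

For fixed $\alpha_1$ and $\alpha_2$, this includes all the functions in \eqref{eq:llsx}--\eqref{eq:env}. We say that \emph{Huber's relation} holds at $\gamma$ if, for some $a\in\R^{k+1}$,
\begin{equation}\label{eq:relation}
\ip{a}{\chi(z,\gamma)-\chi(0,\gamma)}=\int_0^z s\,d\psi(s,\gamma),\qquad z\in\R .
\end{equation}

\begin{thm}\label{thm:catoni}
Let Assumption \ref{A3} hold, and let $t>1$.
\begin{itemize}
\item[(i)] If \eqref{eq:relation} fails at some $\gamma$, then some $P\in\G$ has two roots with scales $1$ and $t$. The system is neither stable nor uniformly estimable.
\item[(ii)] If $k=0$ and \eqref{eq:relation} fails, then there is a compactly supported law with $\E xx^\top$ nonsingular, $\E[y\mid x]=0$ and $\E[y^2\mid x]$ constant, under which the following holds almost surely. For all large $n$, $P_n$ has three roots with scales $v_1<1<v_2<t<v_3$.
\item[(iii)] If $k=0$ and \eqref{eq:relation} holds, then the system is stable and uniformly estimable.
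\end{itemize}
\end{thm}

Thus, however many equations are added to a stable system, its solution $(\theta,v)$ minimizes a penalized criterion of the form \eqref{eq:huber} at the fitted value of $\gamma$. Appendix \ref{app:D} contains the proof.

\section{Examples and discussion}\label{sec:3}

\subsection{Standard procedures}

Let $h_c(z)=\max\{-c,\min\{z,c\}\}$. The pair $\psi=h_c$, $\chi=h_{c'}^2-b$, with $0<b<c'^2$, is stable exactly when $c=c'$. This case is Huber's Proposal 2, and it is also the system used in \cite{WZZZ21}.

For $d\ge2$, the following systems violate \eqref{eq:form}. They are therefore unstable whenever they satisfy Assumption \ref{A2}.
\begin{itemize}
\item Systems with a redescending score, including the equations of S-estimators \cite{RY84} and of Student regression.
\item Mallows scores $w(x)x\,h_c(z)$ with a fixed nonconstant weight $w$, combined with an unweighted scale equation.
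\item Coordinatewise truncated scores $\psi_j(x,z)=h_c(x_jz)$, combined with any scale equation.
\end{itemize}

\subsection{Scope of the results}

The condition $d\ge2$ in Theorem \ref{thm:main} is needed. For $\X=\{1\}$, the Student likelihood equations with more than one degree of freedom satisfy Assumption \ref{A2} and are stable \cite{DSW09}, although their score redescends. A restriction on growth is also needed. Least squares is stable when combined with any bounded continuous $\chi(z)$ that changes sign and increases strictly with $|z|$. We make no claim about systems that violate Assumption \ref{A2}(c), or about leverage weights that are themselves estimated.

Stability is a global property of fixed estimating functions. Our theorems do not contradict local consistency results or the existence theorems of \cite{LLSX25}. In particular, the law in Theorem \ref{thm:catoni}(ii) may have very large standardized moments.

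\subsection{On the choice of Catoni type functions}

The choice of $\psi_1$ and $\psi_2$ is left open in \cite{LLSX25}. Stability gives a definite criterion. Under Assumption \ref{A3}, relation \eqref{eq:relation} implies $|\psi(2z)-\psi(z)|=O(\log|z|/|z|)$, so $\psi$ is bounded. Catoni's widest function therefore belongs to no stable system of this class. For a bounded score and $k=0$, the only candidate for $\chi$ is the one given by \eqref{eq:relation}.

The next proposition shows that distant roots already occur at the sample size for which \eqref{eq:llsx} is tuned.

\begin{prop}\label{prop:example}
Fix $d\ge1$, $\epsilon\in(0,1)$, $\beta\in(1,2]$ and $t\ge4$. For all sufficiently large $n$ and all continuous nondecreasing $\psi_1,\psi_2$ satisfying \eqref{eq:env}, there is a sample of size $n$ with the following property. The system \eqref{eq:basic}, \eqref{eq:llsx} has a root with $v<1$ and a root with $v\ge t$, but no root with $v=1$. In particular, \eqref{eq:relation} fails.
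\end{prop}

The sample is constructed in Appendix \ref{ss:example}. A variance estimate with its own truncation level remains available. It can be computed from the residuals of a convex fit, by a third equation that does not feed back into the first two.

\appendix

\section{Auxiliary lemmas}\label{app:A}

We use three published results.
\begin{itemize}
\item \emph{Invariance of domain.} A continuous injection between topological manifolds without boundary of the same dimension has open image.
\item \emph{The local fundamental theorem of projective geometry} \cite[Theorem 3]{Sh95}. Let $O$ be a connected open subset of the real projective space $\mathbb P^d$, $d\ge2$. Suppose that a continuous injection $O\to\mathbb P^d$ sends the intersection of $O$ with each line into a line. Then it is induced by an invertible linear map of $\R^{d+1}$.
\item \emph{The Poincar\'e--Miranda theorem on a cylinder} \cite{Fr18}. Let $(G_1,G_2)$ be a continuous map from $\{u\in\R^d:|u|\le\eta\}\times[a,b]$ to $\R^d\times\R$. Suppose that $\ip{G_1}{u}\le0$ when $|u|=\eta$, and that $G_2$ is nonnegative on one end of the cylinder and nonpositive on the other. Then the map has a zero.
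\end{itemize}

\begin{lem}\label{lem:sep}
Let $g:\W\to\R^N$ be continuous and of polynomial growth, and let $\mathcal C=\{\E_Pg:P\in\G\}$.
\begin{itemize}
\item[(i)] If $0\notin\mathcal C$, there is $c$ such that $\ip{c}{g}$ is nonnegative on $\W$ and not identically zero.
\item[(ii)] If the values of $g$ positively span $\R^N$, then $\mathcal C$ is a neighbourhood of $0$.
\end{itemize}
\end{lem}

\begin{proof}
The set $\mathcal C$ is convex. Its closure contains $g(\W)$, as one sees by letting a Gaussian covariance tend to zero. For (i), separate $0$ from $\mathcal C$ by a nonzero vector $c$ in the linear span of $\mathcal C$. Such a vector cannot annihilate $\mathcal C$. For (ii), if $0$ were not an interior point, separation would give $c\ne0$ with $\ip cg\ge0$.
\end{proof}

\begin{lem}\label{lem:ulln}
Let Assumption \ref{A1} hold and let $\mathcal K\subset\Xi$ be compact. If $P$ has all moments, then $\sup_{\mathcal K}|F_{P_n}-F_P|\to0$ almost surely. The convergence also holds in probability, uniformly over every simplex.
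\end{lem}

\begin{proof}
Let $\omega_\delta(w)$ be the modulus of continuity of $f(w,\cdot)$ on $\mathcal K$. By dominated convergence, $\E_P\omega_\delta\to0$ as $\delta\to0$, uniformly over a simplex. Apply the strong law, or Chebyshev's inequality for the uniform statement, to $\omega_\delta$ and to $f(\cdot,\xi)$ for $\xi$ in a finite $\delta$-net.
\end{proof}

Both regression systems satisfy Assumption \ref{A1}. For \eqref{eq:reg}, suppose that $\ip b\psi+a\chi\ge0$. Adding the inequalities at $z$ and $-z$ gives $a\chi\ge0$, so $a=0$. Oddness then gives $\ip b\psi=0$, and Assumption \ref{A2}(c) gives $b=0$. For \eqref{eq:ridge}, suppose that $\ip{b}{x\psi-\lambda\theta}+\ip a\chi\ge0$. Varying $x$ with $z\ne0$ fixed gives $b=0$, and then $a=0$.

\begin{lem}\label{lem:convex}
Under the hypotheses of Theorem \ref{thm:main}(v), or those of Theorem \ref{thm:catoni}(iii), the system is uniformly estimable.
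\end{lem}

\begin{proof}
In the second case the constant $a$ in \eqref{eq:relation} is positive. Replace $\chi$ by $a\chi$ and put $\rho(z)=-\chi(0)+\int_0^z\psi$. In the first case put $\lambda=0$. In both cases $\rho'(x,0)=0$ and $\chi=z\rho'-\rho$. The roots are the stationary points of
\[
J_P(\theta,v)=L_P(\theta,v)+\lambda|\theta|^2/2,
\qquad
\nabla J_P=-\big(\E_P[x\rho']-\lambda\theta,\ \E_P\chi\big).
\]
This function is convex, since the perspective of a convex function is convex. It is finite for $P\in\G$. In the first case this follows from $|\rho'|\le C'(1+|x|)^C/|x|$ and $d\ge2$.

The sign conditions on $\chi$ show that $\rho(x,0)>0$ and that $\rho'(x,\cdot)$ takes both signs. Hence $\rho(x,z)\ge c(x)(1+|z|)$ with $0<c(x)\le1$, and $J_P\to\infty$ as $|\theta|+v\to\infty$. Since $\chi(x,z)\ge\chi(x,0)$, Fatou's lemma gives $\liminf\E_P\chi>0$ along any sequence with $\theta$ convergent and $v\to0$. So $\partial_vJ_P<0$ when $\theta$ is bounded and $v$ is small, and $J_P$ has a minimizer $T(P)\in\Xi$.

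Next, $J_P$ is strictly convex. Suppose that it is affine between two distinct parameter values, and let $z,z'$ be the corresponding standardized residuals. Since $P$ has a positive density, $\rho(x,\cdot)$ is affine between $z$ and $z'$ for every $(x,y)$. For a suitable $x$, we have $z\ne z'$ for all but at most one $y$, while $(z+z')/2$ runs through $\R$. Then $\rho'(x,\cdot)$ is locally constant off one point. By continuity it is constant, a contradiction.

It follows that $\ip{\nabla J_P(\xi)}{\xi-T(P)}>0$ on the sphere $|\xi-T(P)|=\eta$, for any small $\eta$. The inequality persists with $\nabla J_Q$ in place of $\nabla J_P$ for $Q$ near $P$ in a given simplex. By Lemma \ref{lem:ulln}, it also persists for the empirical law $Q_n$, with probability tending to one uniformly in these $Q$. A convex function satisfying this inequality has a stationary point inside the sphere and none outside. So $Q_n$ has a root, and all its roots are within $2\eta$ of $T(Q)$. Take the root of least norm. Compactness of the simplex gives \eqref{eq:unif}.
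\end{proof}

\section{General estimating equations}\label{app:B}

\subsection{Strategy for Theorem \ref{thm:select}}

The equations are linear in the mixture weights. The set of all pairs of weights and roots is therefore a connected manifold, of the same dimension as the space of weights. We show that the graph of a continuous selection is open and closed in it. Viewing a solution set as a union of linear fibres is a device from Balasko's work on economic equilibria \cite{Ba75}.

\subsection{Proof of Theorem \ref{thm:select}}

Suppose that \eqref{eq:unif} holds. Lemma \ref{lem:ulln} shows that $T(P)$ is a root of $P$. Given a simplex and $\eta>0$, fix $n$ for which the supremum in \eqref{eq:unif} is below $1/3$. If the weights of $P$ and $Q$ are close enough, then $P^{\otimes n}$ and $Q^{\otimes n}$ are within $1/3$ in total variation. The events $|\hat\xi_n-T(P)|\le\eta$ and $|\hat\xi_n-T(Q)|\le\eta$ must then intersect. Hence $|T(P)-T(Q)|\le2\eta$, and the system is stable.

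Now let $T$ be a continuous selection, and let $\xi'$ be any root of $P\in\G$. Join $T(P)$ to $\xi'$ by a path in $\Xi$. By Lemma \ref{lem:sep}(ii), for each $\xi$ there are finitely many Gaussian laws $Q$ whose vectors $F_Q(\xi)$ positively span $\R^m$. They do so on a neighbourhood of $\xi$ as well. By compactness, we obtain Gaussian laws $Q_1,\dots,Q_N$ and a connected open set $\Xi_0$ containing the path, such that the columns of
\[
B(\xi)=\big(F_{Q_1}(\xi),\dots,F_{Q_N}(\xi)\big)
\]
positively span $\R^m$ for all $\xi\in\Xi_0$. We include the components of $P$ in this list. Let
\[
\mathcal M=\{(p,\xi)\in(0,\infty)^N\times\Xi_0:\ B(\xi)p=0\}.
\]

The matrix $B(\xi)$ is continuous and has rank $m$. Locally on $\mathcal M$, we can solve for $m$ coordinates of $p$ in terms of $\xi$ and the other $N-m$ coordinates. Thus $\mathcal M$ is a topological manifold of dimension $N$, and its projection to $\Xi_0$ is open. The fibres of this projection are nonempty and convex. Since $\Xi_0$ is connected, so is $\mathcal M$.

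Write $T(p)$ for the value of $T$ at the mixture with weights proportional to $p$. The set $O=\{p\in(0,\infty)^N:T(p)\in\Xi_0\}$ is open. It is nonempty, because it contains all positive vectors near the weight vector $p_0$ of $P$. The map $p\mapsto(p,T(p))$ is a continuous injection of $O$ into $\mathcal M$. Its image is open by invariance of domain. The image is also closed, since it equals $\{(p,\xi)\in\mathcal M:\xi=T(p)\}$. Hence it is all of $\mathcal M$.

Choose $q\in(0,\infty)^N$ with $B(\xi')q=0$. For $s>0$ we have $(p_0+sq,\xi')\in\mathcal M$, so $T(p_0+sq)=\xi'$. Letting $s\to0$ gives $T(P)=\xi'$. \qed

\section{Joint robust regression with bounded scores}\label{app:C}

\subsection{Strategy for Theorem \ref{thm:main}}

The work lies in the implication from (iv) to (v). We divide it into four lemmas, in all of which $d\ge2$, Assumption \ref{A2} and (iv) are in force. By shrinking $U$, we may assume that it is convex and that $\dot\Psi\ne0$ on $U$. We write $\zeta=(x,z)\in\R^{d+1}$.

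\begin{lem}\label{lem:span}
The vectors $\psi(x,\infty)$, $x\in\X$, span $\R^d$.
\end{lem}

\begin{lem}\label{lem:min}
For every $g\in\R^d$ there is a unit vector $c(g)\in\R^{d+1}$ such that
\begin{equation}\label{eq:min}
\ip{c(g)}{\Psi(x,z)}\ge\ip{c(g)}{\Psi(x,\ip xg)}\qquad\text{for all }(x,z).
\end{equation}
\end{lem}

\begin{lem}\label{lem:proj}
There are an invertible matrix $M$ and a positive function $w$ such that $\dot\Psi(\zeta)=w(\zeta)M\zeta$ on $U$.
\end{lem}

\begin{lem}\label{lem:int}
For every $x\in\X$ there is a continuous nondecreasing function $\phi(x,\cdot)$, with $\phi(x,0)=0$, such that
\begin{equation}\label{eq:int}
\Psi(x,z)=\Psi(x,0)+M\int_0^z(x,s)\,d\phi(x,s),\qquad z\in\R .
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:convex} and Theorem \ref{thm:select} give (v)$\Rightarrow$(i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (iii) clearly implies (iv).

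Assume (iv), and let $D=\operatorname{diag}(I_d,-1)$. By parity, $\dot\Psi(D\zeta)$ exists for $\zeta\in U$ and equals $D\dot\Psi(\zeta)=w(\zeta)DM\zeta$. By \eqref{eq:int}, it is a nonnegative multiple of $MD\zeta$. Every point of $U$ is therefore an eigenvector of $(MD)^{-1}DM$ with a positive eigenvalue. Finitely many proper subspaces cannot cover $U$, so this matrix is a positive multiple of the identity. Its determinant is one, and hence $DM=MD$.

Thus $M=\operatorname{diag}(A_0,\kappa)$, and \eqref{eq:int} reads
\[
\psi(x,z)=A_0x\,\phi(x,z),\qquad \chi(x,z)=\chi(x,0)+\kappa\int_0^zs\,d\phi(x,s).
\]
Since $\chi(x,\infty)>\chi(x,0)$, we have $\kappa>0$. Put $A=A_0/\kappa$ and $\rho(x,z)=-\chi(x,0)+\kappa\int_0^z\phi(x,s)\,ds$. Integration by parts gives \eqref{eq:form}.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:span} and \ref{lem:min}}

Call $h\in\R^d$ \emph{admissible} if $\ip xh=0$ for some $x\in\X$. Since $d\ge2$, the admissible vectors form a dense set for either choice of $\X$, and this set is closed under scalar multiplication.

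Let $h$ be admissible, let $t>0$, and suppose that $|h|+t>K$. By (iv), no $P\in\G$ has both $(0,1)$ and $(h,t)$ as roots. Put $z'=(z-\ip xh)/t$. Lemma \ref{lem:sep}(i) gives $b,b'\in\R^d$ and $a,a'\in\R$ such that
\begin{equation}\label{eq:cert}
\Phi(x,z):=\ip b{\psi(x,z)}+a\chi(x,z)-\ip{b'}{\psi(x,z')}-a'\chi(x,z')\ge0,
\qquad \Phi\not\equiv0 .
\end{equation}
Taking $\ip xh=0$ and $z=0$ gives $(a-a')\chi(x,0)\ge0$, so $a\le a'$. Letting $z\to\pm\infty$ gives
\[
(a-a')\chi(x,\infty)\ge|\ip{b-b'}{\psi(x,\infty)}|
\]
for every $x$. Consequently
\begin{equation}\label{eq:equal}
a=a',\qquad \ip{b-b'}{\psi(x,\infty)}=0\quad\text{for all }x\in\X .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:span}]
Let $U_0$ be the projection of $U$ on $\X$. For a subspace $W\subset\R^d$, put $E_W=\{x\in U_0:\psi(x,\infty)\in W\}$. Choose $W$ of least dimension $r$ such that $E_W$ is dense in some nonempty open set. If the lemma is false, then $r<d$.

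We can choose linearly independent points $x_0,\dots,x_r\in E_W$ such that any $r$ of the vectors $\psi(x_j,\infty)$ form a basis of $W$. Indeed, each new point must avoid the span of the earlier points and finitely many sets $E_{W'}$ with $\dim W'<r$, and all these sets are nowhere dense. We obtain a relation
\[
\sum_{j=0}^r\mu_j\psi(x_j,\infty)=0,\qquad \mu_j\ne0\text{ for all }j .
\]
Choose an admissible $h$ with $|h|>K$ and $\mu_j\ip{x_j}h>0$ for all $j$. Use \eqref{eq:cert} with $t=1$, and put $\bar b=b+b'$. Parity and $a=a'$ give
\[
\ip{\bar b}{\psi(x,z)-\psi(x,z-\ip xh)}=\Phi(x,z)+\Phi(x,-z')\ge0 .
\]
The right side is not identically zero, so $\bar b\ne0$. If $\ip xh\ne0$, iterating this inequality in both directions yields
\begin{equation}\label{eq:dom}
|\ip{\bar b}{\psi(x,z)}|\le\operatorname{sign}(\ip xh)\,\ip{\bar b}{\psi(x,\infty)} .
\end{equation}
The numbers $\mu_j\ip{\bar b}{\psi(x_j,\infty)}$ are therefore nonnegative. They sum to zero, so $\bar b\perp W$. By \eqref{eq:dom} and continuity, $\ip{\bar b}{\psi(x,\cdot)}$ vanishes identically for all $x$ in a nonempty open subset of $U_0$. This contradicts Assumption \ref{A2}(c).
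\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:min}]
Let $g$ be admissible, fix $t>\max\{K,1\}$, and take $h=(1-t)g$. Then
\[
z'-\ip xg=(z-\ip xg)/t .
\]
By \eqref{eq:equal} and Lemma \ref{lem:span}, the vectors $(b,a)$ and $(b',a')$ are equal. Call this vector $c$; it is nonzero because $\Phi\not\equiv0$. Now \eqref{eq:cert} says that $\ip c{\Psi(x,z)}\ge\ip c{\Psi(x,z')}$. The iterates of $z\mapsto z'$ converge to $\ip xg$, which gives \eqref{eq:min} with $c(g)=c/|c|$. For any other $g$, approximate it by admissible vectors and take a limit point of the corresponding unit vectors.
\end{proof}

\subsection{Proof of Lemma \ref{lem:proj}}

We establish three claims.

\textbf{Claim 1.} For each linear hyperplane $H\subset\R^{d+1}$, some nonzero vector is orthogonal to $\dot\Psi(U\cap H)$.

For $H=\{z=\ip xg\}$, differentiate at the minimum in \eqref{eq:min}. Any other $H$ is a limit of hyperplanes $H_j$ of this form. A linear form defining $H$ changes sign in every neighbourhood of a point of $U\cap H$. Each such point is therefore a limit of points of $U\cap H_j$. A limit point of the unit vectors belonging to the $H_j$ has the required property.

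\textbf{Claim 2.} Linearly dependent points of $U$ have linearly dependent images under $\dot\Psi$.

Suppose that the images are independent. By Assumption \ref{A2}(c), $\dot\Psi(U)$ spans $\R^{d+1}$. So we can add points of $U$ until the images form a basis. The resulting $d+1$ points are still dependent and lie in a hyperplane. This contradicts Claim 1.

\textbf{Claim 3.} Nonparallel points of $U$ have nonparallel images.

Suppose that $\zeta_1,\zeta_2$ are not parallel but their images are. Choose $\zeta_3\in U$ outside their span, with $\dot\Psi(\zeta_3)$ not parallel to $\dot\Psi(\zeta_2)$. Both excluded sets are nowhere dense, by $d\ge2$ and Assumption \ref{A2}(c). Let $H$ be a hyperplane that contains $\zeta_1$ and $\zeta_3$ but not $\zeta_2$. The vector $c$ from Claim 1 is orthogonal to $\dot\Psi(\zeta_1)$, and hence to $\dot\Psi(\zeta_2)$.

For $\zeta\in U\cap H$ near $\zeta_3$, the vectors $\dot\Psi(\zeta)$ and $\dot\Psi(\zeta_2)$ are independent. By Claim 2, their span contains the image of the segment from $\zeta_2$ to $\zeta$. Thus $\ip c{\dot\Psi}=0$ on all these segments. Their union contains an open subset of $U$, contrary to Assumption \ref{A2}(c).

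\smallskip
The image of $U$ in $\mathbb P^d$ is open and connected. By Claim 2, $\dot\Psi$ induces a continuous map from this set to $\mathbb P^d$ that preserves collinearity. By Claim 3, the map is injective. The local fundamental theorem of projective geometry gives $\dot\Psi(\zeta)=w(\zeta)M\zeta$ with $M$ invertible. The function $w$ is continuous and nonzero on the connected set $U$. Changing the sign of $M$ if necessary makes it positive. \qed

\subsection{Proof of Lemma \ref{lem:int}}

Write $M^{-1}\Psi=(\tilde\psi,\tilde\chi)$. Suppose that the hyperplane $H=\{z=\ip xg\}$ meets $U$. Then $U\cap H$ spans $H$, and $M^\top c(g)$ is orthogonal to it by \eqref{eq:min} and Lemma \ref{lem:proj}. Hence $M^\top c(g)=\mu\,(-g,1)$ with $\mu\ne0$. On $U$ we have $\ip{c(g)}{\dot\Psi}=\mu w\,(z-\ip xg)$, so \eqref{eq:min} forces $\mu>0$. For such $g$ and \emph{every} $x\in\X$, we conclude that
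\begin{equation}\label{eq:proper}
z\longmapsto\tilde\chi(x,z)-\ip g{\tilde\psi(x,z)}\quad\text{is minimal at }z=\ip xg .
\end{equation}

Fix $x\in\X$ and $z_0\in\R$. Choose $(x_1,z_1)\in U$ with $x_1$ not parallel to $x$, and then $g_0$ with $\ip x{g_0}=z_0$ and $\ip{x_1}{g_0}=z_1$. For some $\eta>0$, \eqref{eq:proper} holds whenever $|g-g_0|\le2\eta$. Put $g_s=g_0+(s-z_0)x/|x|^2$, so that $\ip x{g_s}=s$. Define
\[
\phi(x,z)=\ip x{\tilde\psi(x,z)-\tilde\psi(x,0)}/|x|^2 .
\]

Let $p<q$ be within $\eta|x|$ of $z_0$, and let $\Delta$ denote the increment from $z=p$ to $z=q$. For $e\perp x$ with $|e|\le\eta$, apply \eqref{eq:proper} to $g_p+e$ and to $g_q$. This gives
\begin{equation}\label{eq:sandwich}
\ip{g_p+e}{\Delta\tilde\psi}\le\Delta\tilde\chi\le\ip{g_q}{\Delta\tilde\psi},
\end{equation}
and therefore $\ip e{\Delta\tilde\psi}\le(q-p)\Delta\phi$. The choice $e=0$ shows that $\phi(x,\cdot)$ is nondecreasing near $z_0$. Summing over partitions of $[p,q]$ whose mesh tends to zero gives $\ip e{\Delta\tilde\psi}\le0$. The same holds for $-e$, so $\Delta\tilde\psi=x\,\Delta\phi$.

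Now \eqref{eq:sandwich} becomes $p\,\Delta\phi\le\Delta\tilde\chi\le q\,\Delta\phi$. Summing over partitions again gives $\Delta\tilde\chi=\int_p^qs\,d\phi(x,s)$. Since $z_0$ was arbitrary, \eqref{eq:int} follows. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:break}]
By Theorem \ref{thm:main}, the first equation is $\E[x\rho'(x,z)]=0$, with $\rho'(x,\cdot)$ odd, nondecreasing and nonconstant. Put $u(x)=x\rho'(x,\infty)$ and $\Sigma=\E_Puu^\top$, which is positive definite. Since $\E_P|\Sigma^{-1/2}u|^2=d$, some $x_0$ has $|\Sigma^{-1/2}u(x_0)|\ge\sqrt d$.

Multiply the equation for the contaminated law by $\Sigma^{-1/2}$. The contribution of $P$ has norm at most $1-\eta$, by $|\rho'(x,z)|\le\rho'(x,\infty)$ and the Cauchy--Schwarz inequality. As $y\to\infty$, the contribution of the point mass converges, uniformly on compact subsets of $\Xi$, to a vector of norm at least $\eta\sqrt d$. The two cannot cancel when $\eta\sqrt d>1-\eta$.
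\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:axiom}]
Let $T(P)=(\theta,v)$, and let $Q\in\G$ be the law of $(x,(y-\ip x\theta)/v)$ under $P$. Equivariance gives $T(Q)=(0,1)=T(P_0)$. So $T$ is constant on the mixtures of $P_0$ and $Q$, and $\E_Q\Psi=0$. Thus $T$ is a continuous selection of roots of \eqref{eq:reg}, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Catoni type joint regression and ridge regression}\label{app:D}

\subsection{Strategy for Theorem \ref{thm:catoni}}

Fix $t>1$ and a value of $\gamma$ at which \eqref{eq:relation} fails, and omit $\gamma$ from the notation. We describe an observation by its standardized residuals $z,z'$ at two parameter values. The next lemma allows us to prescribe the equations at both values.

\begin{lem}\label{lem:free}
The values of
\[
g(z,z')=\big(\chi(z),\ \chi(z'),\ (z-tz')\psi(z),\ (z-tz')\psi(z')\big),\qquad (z,z')\in\R^2,
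\]
positively span $\R^{2k+4}$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:catoni}]
By Lemmas \ref{lem:free} and \ref{lem:sep}(ii), for large $B$ and small $\delta\in\R^{k+1}$ there is a Gaussian mixture law of $(z,z')$ with
\[
\E g=(-\delta,\ \delta,\ 0,\ \lambda/B^2).
\]
Put $y=z$. Let the first coordinate of $x$ be $B(z-tz')$, and let the other coordinates be independent standard normal variables. This defines $P\in\G$. With $e_1$ the first coordinate vector, the standardized residuals at $(0,1)$ and $(e_1/B,t)$ are $z$ and $z'$. The first equation of \eqref{eq:ridge} holds at both points. Taking $\delta=0$ and using Theorem \ref{thm:select} proves (i).

For (ii), take $\delta>0$ and let $G(\theta,v)=\E_P[x\psi((y-\ip x\theta)/v)]-\lambda\theta$. For fixed $v$, the map $-G$ is the gradient of a coercive, strictly convex function. So it has a unique zero $\theta(v)$, and
\begin{equation}\label{eq:inward}
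\ip{G(\theta,v)}{\theta-\theta(v)}<0\qquad\text{for }\theta\ne\theta(v).
\end{equation}
Using this inequality on small spheres shows that $\theta(v)$ is continuous. Put
\[
S(v)=\E_P\,\chi\big((y-\ip x{\theta(v)})/v\big).
\]
By construction, $S(1)<0<S(t)$.

The conditional density of $y$ given $x$ is bounded. Hence the absolute standardized residual tends to infinity in probability as $v\to0$, uniformly in $\theta$. Since $\chi$ is bounded below, $S(v)>0$ for small $v$. As $v\to\infty$, we have
\[
\E_P\big[\ip xu\,\psi(y/v-\ip xu)\big]\longrightarrow\E_P\big[\ip xu\,\psi(-\ip xu)\big]<0,
\]
uniformly on any sphere $|u|=\eta$. Thus $\theta(v)/v\to0$ and $S(v)\to\chi(0)<0$.

So $S$ has the signs $+,-,+,-$ at four points $v_-<1<t<v_+$. Over each of the three intervals between them, consider the cylinder $|\theta-\theta(v)|\le\eta$ with $\eta$ small. In the coordinates $(\theta-\theta(v),v)$, the Poincar\'e--Miranda conditions hold with strict inequalities, by \eqref{eq:inward} and continuity. They survive any uniformly small change of the equations on these compact sets.

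We make two such changes. First, condition $P$ on a large ball, so that $|x|,|y|\le b$ for some $b$. Let $m_1(x)$ and $m_2(x)$ be the resulting first two conditional moments of $y$. Second, with a small probability $\pi$, replace $y$ by $-(1-\pi)m_1(x)/\pi\pm s(x)$, with a fair random sign and
\[
s(x)^2=\frac{2b^2-(1-\pi)^2m_1(x)^2}{\pi^2}-\frac{(1-\pi)m_2(x)}{\pi}\ge0 .
\]
Then $\E[y\mid x]=0$ and $\E[y^2\mid x]=2b^2/\pi$, and $x$ still has a density. The new responses are $O(1/\pi)$, so the equations change by $O(\pi\log(1/\pi))$. The strict inequalities therefore hold for the new law when $\pi$ is small. By Lemma \ref{lem:ulln}, almost surely they hold for $P_n$ for all large $n$. Each cylinder then contains a root away from its ends, which proves (ii).

Part (iii) follows from Lemma \ref{lem:convex} and Theorem \ref{thm:select}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:free}}

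Suppose that, for all $z,z'$,
\begin{equation}\label{eq:cert2}
\ip a{\chi(z)}-\ip{a'}{\chi(z')}+(z-tz')\big(c\psi(z)-c'\psi(z')\big)\ge0 .
\end{equation}
We must show that all coefficients vanish.

There is a sequence $R_j\to\infty$ with $\psi(2tR_j)/\psi(R_j/2)\to1$. Otherwise $\psi$ would grow at least like a positive power. Put $z'=R_j$ and either $z=2tR_j$ or $z=tR_j/2$. Dividing \eqref{eq:cert2} by $R_j\psi(R_j)$ and passing to the limit gives $c\ge c'$ and $c\le c'$. So $c=c'$. Taking $z=z'$ now gives $\ip{a-a'}{\chi(z)}\ge0$ for all $z$, and hence $a=a'$.

Apply \eqref{eq:cert2} to consecutive points of a partition of the interval between $0$ and $z$, sum, and let the mesh tend to zero. The two orientations of the interval give opposite inequalities. Therefore
\[
\ip a{\chi(z)-\chi(0)}=c\,(t-1)\int_0^zs\,d\psi(s).
\]
Since \eqref{eq:relation} fails, $c=0$. Then $\ip a\chi$ is constant, so it does not change sign. Positive spanning gives $a=0$. \qed

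\subsection{Proof of Proposition \ref{prop:example}}\label{ss:example}

We set all covariates but the first equal to zero, and treat $x$ and $\theta$ as scalars. All estimates below are uniform in $\psi_1,\psi_2$. From \eqref{eq:env}, we have $\psi_1(u)\le u$ for $u\ge0$ and $\psi_1(1)\ge\log2$. We also have $\chi\ge\chi(0)$, $\chi(1)=0$, $\chi(0)\sim-\alpha_2$ and $\chi(2)\sim3\alpha_2$.

Put $N=\lceil140n\alpha_1^2\rceil$, which does not depend on $n$, and $b=(t/2-1)/\alpha_1\ge t/(4\alpha_1)$. For large $n$, one of the numbers $R=(2t)^jNt/\alpha_1$, $1\le j\le\lceil\log n\rceil$, satisfies
\[
\psi(R/(2t))\ge0.9\,\psi(R).
\]
Otherwise $\psi$ would exceed $n^{0.1}\log2$ at the last of them, whereas \eqref{eq:env} bounds it there by $O(\log n)$. Fix such an $R$ and put $x_*=Nb\,\psi_1(1)/\psi(R)$. Then $x_*\le Nb\le R/2$.

Take the following sample, where $n_0=n-\lfloor n/2\rfloor-N-1$ and $u\ge2$ is chosen below.
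\[
\begin{array}{c|c|c}
\text{copies}&(x,y)&\text{standardized residual at }(\theta,v)=(1,t)\\ \hline
\lfloor n/2\rfloor&(0,1)&1/t\\
N&(-b,1/\alpha_1)&1/(2\alpha_1)\\
1&(x_*,R)&(R-x_*)/t\\
n_0&(-tu,0)&u
\end{array}
\]
By the choice of $x_*$, the first equation holds at $(0,1)$. At $v=1$ it has no other solution, because every term is nonincreasing in $\theta$ and the terms of the last group change sign strictly at $\theta=0$.

At $(1,t)$, the second and third groups contribute at least
\[
Nb\big(0.9\psi_1(1)-\psi_1(1/2)\big)\ge0.12\,Nb\ge4.2\,tn\alpha_1
\]
to the sum in the first equation. The last group contributes $-n_0tu\,\psi(u)$. This is at least $-4tn\alpha_1$ at $u=2$, and it tends to $-\infty$ as $u\to\infty$. So we can choose $u\ge2$ for which the first equation holds at $(1,t)$.

Let $S(\theta,v)$ be the sum in the second equation. Since $n\alpha_2$ grows like a positive power of $n$, for large $n$ we have
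\begin{align*}
S(\theta,1/2)&\ge\lfloor n/2\rfloor\chi(2)+\lceil n/2\rceil\chi(0)>0\quad\text{for all }\theta,\\
S(0,1)&\le n_0\chi(0)+O(\log n)<0,\\
S(1,t)&\ge n_0\chi(2)+(n-n_0)\chi(0)>0 .
\end{align*}
For each $v$, the solutions of the first equation form a nonempty closed interval between the extreme ratios $y_i/x_i$, $x_i\ne0$. On this solution set, $S\to n\chi(0)<0$ as $v\to\infty$. Over any compact interval of scales the solution set is compact with connected fibres, and so it is connected. The intermediate value theorem gives a root with $v<1$ and a root with $v\ge t$. There is no root with $v=1$.

If \eqref{eq:relation} held, the roots would be the minimizers of a convex function and would form a convex set. Hence it fails. \qed

\end{document}
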